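# Choosing the Deterministic Actions in a Probabilistic Action Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A logical particle is a sampled sequence of deterministic actions, along which a filter reasons exactly about the unknown initial state. A probabilistic action can be decomposed into deterministic actions in many ways, and the choice can change the required number of particles exponentially. This paper asks how many particles the best decomposition needs. We consider finite models with $T$ steps, in which deterministic actions are drawn independently of the state and without resampling. We determine the number of particles needed to draw a posterior trajectory at fixed accuracy, up to a factor $O(T)$ in the number and a constant factor in the error. One decomposition, which hashes the state into the action's noise, meets this bound for all priors and observations. The second moment of its weights is at most $T+1$ times that of the best decomposition tailored to the problem, and no decomposition chosen before the observations can guarantee a smaller factor. With resampling, the corresponding factor can be exponential. The results count samples, not running time.

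## 1 Introduction

An agent that acts under uncertainty must infer its state from its actions and observations. The filter of (Hajishirzi & Amir 2007) writes each probabilistic action as a distribution over deterministic actions. It samples sequences of these (*logical particles*) and treats the initial state exactly, so that one sample stands for many state trajectories.

The transition probabilities do not determine this decomposition. They say what an action does in each state, but not how its outcomes in *different* states are grouped into deterministic actions. All groupings define the same posterior. Still, one may need exponentially many particles where another needs a single particle (Section 2).

In this paper we ask which decomposition to use and how well the best one can do. Without resampling, the answer is governed by the *bottleneck*

$$\max_{0\le t<T}\ \frac{P(x_t\mid o_{0:t})}{P(o_{t+1:T}\mid o_{0:t})},$$

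evaluated along a posterior trajectory $x_{0:T}$. The intuition is that a particle can explain future observations only through the uncertainty that remains in its current state. Every decomposition needs about this many particles to contain a posterior trajectory. A decomposition whose outcomes in different states are pairwise independent needs at most about $T$ times as many (Section 3). It can be built from a hash function, with no knowledge of the prior, observations, or query.

Section 4 shows the limits of this result. For the second moment of the weights, the best guarantee available before the observations are known is exactly $T+1$ times the optimum. Even a tailored decomposition may have second moment $\Omega(T)$ when the bottleneck is 1. With resampling, every decomposition chosen in advance can be exponentially worse than a tailored one.

Earlier analyses of logical particles (Hajishirzi & Amir 2007; 2008) and of Rao-Blackwellised filters (Doucet *et al.* 2000) fix a representation and compare it with ordinary sampling. The sample-size bounds of (Agapiou *et al.* 2017; Chatterjee & Diaconis 2018) fix a target and a proposal. We use the truncation idea of the latter paper, but we optimize over representations, which changes both distributions. We know of no earlier bounds for this optimization.

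Decompositions are known in probability as grand couplings. (Grimmett & Holmes 2025) show that the independent coupling leaves the fewest distinct trajectories in the long run. (Ng & Jordan 2000) found that hashing a simulator's noise hurts policy search. Both findings suggest that hashing is a poor choice, whereas we show that it is never far from the best for our task. Functional representations (Li & El Gamal 2018) are chosen to leave little uncertainty in the output given the noise, and we need the opposite.

For one step, our upper bound is an instance of soft covering (Wyner 1975; Han & Verdú 1993) and is close to the leftover hash lemma (Impagliazzo, Levin, & Luby 1989). Random maps also attain cut-set bounds in relay networks (Avestimehr, Diggavi, & Tse 2011). Comparing independence with the best coupling is the idea of the correlation gap (Agrawal *et al.* 2012). Our proofs condition on one trajectory, as in the spine method of (Lyons, Pemantle, & Peres 1995). What we add is a comparison with every decomposition on each individual multi-step problem, with its exact constant.

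## 2 Decompositions of Probabilistic Actions

A *problem* consists of a finite state set $\mathcal S$, a prior $P^0$, actions given by transition matrices $K_1,\dots,K_T$ with $T\ge1$, and observations $o_0,\dots,o_T$. Each observation is a logical formula, identified with the set of states that satisfy it. We write $X_t$ for the state at time $t$ and assume that $z=P(o_{0:T})>0$.

**Definition 2.1** *A decomposition $D$ is a distribution over sequences $F=(F_1,\dots,F_T)$ of maps $\mathcal S\to\mathcal S$ such that:*

- *$F_1,\dots,F_T$ are independent.*
- *$\Pr(F_t(x)=y)=K_t(x,y)$ for all $t,x,y$.*

*A sample $F$ is a logical particle. A decomposition is hashed if $F_t(x)$ and $F_t(x')$ are independent for all $t$ and all $x\ne x'$.*

We write $D_h$ for any hashed decomposition. A general $D$ may be tailored to the whole problem, including the observations. The choice of deterministic action here does not depend on the state, which is the case implemented in (Hajishirzi & Amir 2007). Theorem 3.7 treats their general model.

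A hashed decomposition always exists, since we can draw all the values $F_t(x)$ independently. There is also a compact one, following (Carter & Wegman 1979). Suppose that states lie in $\{0,1\}^n$, and that an action draws $u$ uniformly from $\mathbb Z_q^r$ and executes the deterministic action $da_u$. Every action with rational probabilities has this form. Draw $A\in\mathbb Z_q^{r\times n}$ and $c\in\mathbb Z_q^r$ uniformly and independently, and set

$$F_t(x)=da_{Ax+c}(x).\tag{1}$$

If $x\ne x'$, then $x-x'$ has an entry $\pm1$, so $A(x-x')$ is uniform. Also, $Ax+c$ is uniform given $A$. Hence the two states receive independent uniform indices.

**Example 2.2 (safes)** *There are $n$ closed safes, each with an independent combination that is uniform among four. One action tries the first combination on every safe. Safes with that combination open independently with probability $0.8$. We observe which safes are open, and there are $n/5$ of them, the expected number.*

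The natural decomposition samples success or failure for each safe. Its particles agree with the observation with probability $0.8^{n/5}$, so exponentially many are needed. We will see that one hashed particle answers any fixed query with exponentially small expected error.

## 3 Sampling Hashed Action Sequences

In this section we bound the number of particles from above for $D_h$ and from below for every $D$.

Let $\Gamma$ be the set of trajectories $\gamma=(x_0,\dots,x_T)$ that have positive probability and satisfy all observations. Let $\pi$ be the posterior on $\Gamma$. A particle *contains* $\gamma$, written $\gamma\in F$, if $F_t(x_{t-1})=x_t$ for all $t$. For $G\subseteq\Gamma$ define the weights

$$W(G)=\frac1z\sum_{\gamma\in G,\ \gamma\in F}P^0(x_0),\qquad W=W(\Gamma).$$

Every decomposition has $\Pr(\gamma\in F)=\prod_tK_t(x_{t-1},x_t)$, so $\mathbb E\,W(G)=\pi(G)$.

Figure 1 presents the algorithm. Regressing a formula through $F$ gives the set of initial states whose trajectories satisfy it. Thus $P^0(Ob_i)=zW_i$, where $W_i$ is the weight of particle $i$. The estimator of (Hajishirzi & Amir 2007) gives all particles equal weight. We use importance weights because later observations are informative about earlier outcomes, as in Example 2.2.

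> **PROCEDURE** Answer-Query$(\varphi,D,N)$
> 1. Sample $F^{(1)},\dots,F^{(N)}$ independently from $D$.
> 2. **for** each $i$, regress $o_{0:T}$ to $Ob_i$ and the query $\varphi$ to $\varphi_i$ through $F^{(i)}$.
> 3. **return** $\tilde P_N=\sum_iP^0(\varphi_i\wedge Ob_i)\big/\sum_iP^0(Ob_i)$, with $0/0=0$.
>
> **PROCEDURE** Draw-Trajectory$(D,N)$
> 1. Sample the particles and compute each $Ob_i$ as above.
> 2. Choose $i$ with probability proportional to $P^0(Ob_i)$, and fail if all are zero.
> 3. Draw $x_0$ from $P^0(\cdot\mid Ob_i)$ and **return** its trajectory under $F^{(i)}$.

Figure 1: Inference with weighted logical particles.

Let $\alpha_t(x)=P(X_t=x,\,o_{0:t})$. For $\gamma\in\Gamma$ put

$$b_t(\gamma)=\frac{\alpha_t(x_t)}{z},\qquad B=\sum_{t=0}^{T-1}b_t,\qquad M=\max_{0\le t<T}b_t,$$

and let $\theta(L)=\pi(M>L)$. Here $M$ is the bottleneck of Section 1. None of these quantities depends on the decomposition.

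### 3.1 The Weight of a Hashed Particle

Two trajectories of a hashed particle are independent until they meet. The following lemma accounts for the meetings.

**Lemma 3.1** *Under $D_h$, for all $\gamma\in\Gamma$ and $G\subseteq\Gamma$,*

$$\mathbb E[W(G)\mid\gamma\in F]\le\pi(G)+B(\gamma),\qquad \operatorname{Var}W(G)\le\mathbb E_\pi[B\,\mathbf 1_G].$$

PROOF Given $\gamma\in F$, the maps $F_t$ remain independent, and $F_t(x)$ keeps its distribution for every $x\ne x_{t-1}$. Group the trajectories $\gamma'\in G$ by the first time $t<T$ at which $x'_t=x_t$.

If there is no such time, the conditioning does not change $\Pr(\gamma'\in F)$. These trajectories contribute at most $\pi(G)$.

If the first such time is $t$, then $F$ can contain $\gamma'$ only if $\gamma'$ follows $\gamma$ from time $t$ on. In that case the conditional probability is $\prod_{j\le t}K_j(x'_{j-1},x'_j)$. Multiply by $P^0(x'_0)/z$ and sum over prefixes that satisfy $o_{0:t}$ and end in $x_t$. The result is at most $b_t(\gamma)$, which proves the first inequality.

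The second follows from $\mathbb E\,W(G)^2=\sum_{\gamma\in G}\pi(\gamma)\,\mathbb E[W(G)\mid\gamma\in F]$. ■

### 3.2 What Any Particle Can Contain

All trajectories of a particle that reach the same state at the same time share their future. This limits every decomposition.

**Lemma 3.2** *For every $D$ and $L>0$, the probability that $F$ contains some $\gamma\in\Gamma$ with $M(\gamma)>L$ is at most $\theta(L)/L$.*

PROOF For such a $\gamma$, let $t<T$ be the last time with $b_t(\gamma)>L$. Call $\xi=(x_t,\dots,x_T)$ its *heavy suffix*, and put $K(\xi)=\prod_{j>t}K_j(x_{j-1},x_j)$.

Every trajectory in $\Gamma$ that ends with $\xi$ has heavy suffix $\xi$. These trajectories have total posterior probability $\alpha_t(x_t)K(\xi)/z\ge LK(\xi)$. Summing over all heavy suffixes gives $\theta(L)\ge L\sum_\xi K(\xi)$. The particle makes all the transitions of $\xi$ with probability $K(\xi)$, so a union bound completes the proof. ■

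### 3.3 Accuracy, Optimality and Complexity

**Accuracy** Consider any randomized rule that knows the problem, sees $N$ independent particles from $D$, and either fails or outputs a trajectory contained in one of them. Let $\delta(D,N)$ be the least total variation distance between the output of such a rule and $\pi$. We state the lower bound for trajectories because a particular query can be easy for unrelated reasons, for example when the last state is observed.

**Theorem 3.3** *For every problem, every $N\ge1$ and every $L>0$:*

*(a) $\delta(D,N)\ge(1-N/L)\,\theta(L)$ for every decomposition $D$.*

*(b) $\delta(D_h,N)\le\theta(L)+TL/N$, and Draw-Trajectory meets this bound.*

*(c) With $D_h$, every query $\varphi$ satisfies*

$$\mathbb E\,\big|\tilde P_N-P(\varphi\mid o_{0:T})\big|\le2\theta(L)+\sqrt{2TL/N}.$$

PROOF (a) The set $\{M>L\}$ has posterior probability $\theta(L)$. By Lemma 3.2, the output lies in it with probability at most $N\theta(L)/L$.

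(b) By symmetry, Jensen's inequality and Lemma 3.1, the procedure outputs $\gamma\in\Gamma$ with probability

$$N\pi(\gamma)\,\mathbb E\Big[\frac1{W_1+\dots+W_N}\,\Big|\,\gamma\in F^{(1)}\Big]\ \ge\ \frac{N\pi(\gamma)}{N+B(\gamma)}.$$

The distance is therefore at most $\mathbb E_\pi[B/(N+B)]$. The claim follows because $B\le TL$ when $M\le L$.

(c) Let $\bar W(G)$ be the average of the $W_i(G)$. Split $G$ according to whether $M\le L$. Applying Lemma 3.1 to the first part and the triangle inequality to the second gives

$$\mathbb E\,|\bar W(G)-\pi(G)|\le\sqrt{TL\,\pi(G)/N}+2\pi(G\cap\{M>L\}).$$

Now let $G$ consist of the trajectories in $\Gamma$ that satisfy $\varphi$, and let $G'=\Gamma\setminus G$. Then

$$\tilde P_N-\pi(G)=(1-\tilde P_N)\big(\bar W(G)-\pi(G)\big)-\tilde P_N\big(\bar W(G')-\pi(G')\big),$$

even when all weights vanish. Add the bounds for $G$ and $G'$, and use $\sqrt{\pi(G)}+\sqrt{\pi(G')}\le\sqrt2$. ■

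In Example 2.2 we have $T=1$ and $M=4^{-n}/(0.2^{n/5}\,0.8^{4n/5})<2.4^{-n}$. One hashed particle therefore has expected error at most $\sqrt2\cdot2.4^{-n/2}$.

For large systems the theorem gives a sharp threshold. A *sensor* reports $O_t=g_t(X_t)$ for fixed functions $g_t$, and $o_t$ states the reported value. Entropies $H$ are in bits.

**Corollary 3.4** *Fix a prior, $T$ actions and a sensor, and let*

$$R=\max_{0\le t<T}\big[H(O_{t+1:T}\mid O_{0:t})-H(X_t\mid O_{0:t})\big].$$

*Consider $n$ independent copies of this system, with observations drawn from the model. Fix $\eta>0$ and let $n\to\infty$. If $N\le2^{n(R-\eta)}$, then $\inf_D\delta(D,N)\to1$ in probability. If $N\ge2^{n(R+\eta)}$, then $\delta(D_h,N)\to0$ in probability, and so does the expected error of any query.*

PROOF Along the true trajectory, each $\log_2b_t$ is a sum of $n$ i.i.d. terms whose mean is the bracketed expression. Hence $n^{-1}\log_2M\to R$ in probability. Given the observations, the true trajectory has distribution $\pi$. So $\theta(2^{n(R-\eta/2)})\to1$ and $\theta(2^{n(R+\eta/2)})\to0$ in probability, and Theorem 3.3 applies. ■

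The decompositions here act on the joint state of all the copies. When $R<0$, one hashed particle suffices.

**Optimality** Taking $L=2N$ in Theorem 3.3(a) shows that $\delta(D,N)\le\varepsilon$ implies $\theta(2N)\le2\varepsilon$. Parts (b) and (c) then give the following comparison.

**Corollary 3.5** *Let $\varepsilon>0$. If some decomposition has $\delta(D,N)\le\varepsilon$, then $\delta(D_h,N')\le3\varepsilon$ for all $N'\ge2TN/\varepsilon$. With $N'\ge4TN/\varepsilon^2$ hashed particles, every query has expected error at most $5\varepsilon$.*

The comparison takes an exact form for the usual costs of importance sampling. Define

$$C_s(D)=\big(\mathbb E\,W^{1+s}\big)^{1/s}\quad(0<s\le1),\qquad C_0(D)=\exp\mathbb E[W\ln W].$$

The effective sample size is $N/C_1$, and $\ln C_0$ is the KL-distance between the posterior and prior distributions of $F$. Write $\|Y\|_s=(\mathbb E_\pi Y^s)^{1/s}$ and $\|Y\|_0=\exp\mathbb E_\pi\ln Y$.

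**Theorem 3.6** *For every problem, every decomposition $D$ and every $s\in[0,1]$,*

$$C_s(D_h)\ \le\ \|1+B\|_s\ \le\ (T+1)\,C_s(D).$$

PROOF For a given decomposition, let $Q$ be the distribution obtained by drawing $\gamma$ from $\pi$ and then drawing $F$ conditioned on $\gamma\in F$. Under $Q$ we have $W>0$, and $F$ has density $W$ with respect to its original distribution. Thus $\mathbb E\,W^{1+s}=\mathbb E_QW^s$ and $\mathbb E[W\ln W]=\mathbb E_Q\ln W$.

For $D_h$, Lemma 3.1 gives $\mathbb E_Q[W\mid\gamma]\le1+B(\gamma)$. The first inequality follows by Jensen's inequality.

For a general $D$, let $V_t=\mathbb E[W\mid F_{t+1},\dots,F_T]$, so that $V_T=1$. If $F$ contains $\gamma\in\Gamma$, then the trajectories that agree with $\gamma$ from time $t$ on contribute $b_t(\gamma)$ to $V_t$. Hence $1+B\le\sum_{t=0}^TV_t$ under $Q$. By Hölder's inequality and the conditional Jensen inequality,

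$$\mathbb E_Q[V_tW^{s-1}]\le\mathbb E[V_tW^s]\le\big(\mathbb E\,V_t^{1+s}\big)^{\frac1{1+s}}\big(\mathbb E\,W^{1+s}\big)^{\frac s{1+s}}\le\mathbb E_QW^s.$$

So $Y=(1+B)/(T+1)$ satisfies $\mathbb E_Q[YW^{s-1}]\le\mathbb E_QW^s$.

For $s>0$, concavity gives $Y^s\le(1-s)W^s+sYW^{s-1}$, so $\mathbb E_\pi Y^s\le\mathbb E_QW^s$. For $s=0$, the inequality $\ln Y\le\ln W+Y/W-1$ gives $\mathbb E_\pi\ln Y\le\mathbb E_Q\ln W$. ■

The general model of (Hajishirzi & Amir 2007) lets the probability of the deterministic action $d_t$ depend on $X_{t-1}$. Their sampler draws $d=d_{1:T}$ from

$$\mu(d\mid o)=\prod_tP(d_t\mid d_{1:t-1},o_{0:t-1}),$$

where we choose arbitrary conditional distributions after impossible histories. The importance weight is $W=P(d\mid o)/\mu(d\mid o)$. For observations produced by a sensor, let $\Lambda=\mathbb E\ln W$ under the model's joint distribution of $(d,o)$. This is the expected KL-distance between target and sampler. For a decomposition it equals the average of $\ln C_0$ over the observations.

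**Theorem 3.7** *Suppose that observations are produced by a sensor and drawn from the model. Then every state-dependent representation of the actions, sampled as above, has $\Lambda\ge\Lambda(D_h)-\ln(T+1)$.*

PROOF For possible pairs $(d,o)$ we have $P(d,o)/W=P(o)\mu(d\mid o)$. Hence $\mathbb E[1/W]\le1$. Evaluating $b_t$ on the true trajectory, we also get

$$\mathbb E[b_t/W]=\sum P(X_t=x\mid d,o)\,\mu(d\mid o)\,\alpha_t(x)\le\sum\mu(d\mid o)\,\alpha_t(x),$$

where both sums range over possible triples $(d,o,x)$.

Fix $o_{0:t}$ and $x$. In such a triple, each later observation $o_j$ is determined by $d_{t+1:j}$. We can therefore sum $\mu$ over $d_T$, then over $d_{T-1}$, and so on, and the total is at most 1. Since $\sum_{o_{0:t},x}\alpha_t(x)=1$, it follows that $\mathbb E[b_t/W]\le1$.

Thus $\mathbb E[(1+B)/W]\le T+1$, and Jensen's inequality gives $\mathbb E\ln(1+B)\le\Lambda+\ln(T+1)$. By Theorem 3.6, $\Lambda(D_h)\le\mathbb E\ln(1+B)$. ■

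**Complexity** Equation (1) adds $O(rn)$ modular operations to the circuit for an action, so compact actions stay compact. Computing the prior probability of a regressed formula is weighted model counting, however, and hashing can destroy the low treewidth that makes it tractable. Our bounds count calls to this subroutine. We claim no bound on its running time.

## 4 Results on Hard Domains

We analyze three domains, *Tree*, *Wear* and *Coins*. Each rules out one way of improving Section 3.

**Tree** The factor $T+1$ is the best possible for a decomposition that is chosen before the observations are known.

**Theorem 4.1** *Let $T\ge1$ and $\eta>0$. For each of (a) and (b) there are a prior, $T$ actions and a family of observation sequences such that every member has $b_t\equiv1$ and admits a decomposition with $W\equiv1$, but:*

*(a) every fixed $D$ has $C_1(D)\ge T+1-\eta$ on some member;*

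*(b) every fixed $D$ has $\Pr(W>0)\le5/(T+4)$ on some member.*

PROOF The states are the strings of length at most $T$ over $n$ symbols, viewed as a tree, and a dead state $\bot$. The prior is uniform on the leaves. The action moves a nonempty string to its parent with probability $1/m$, and leads to $\bot$ in all other cases. Each complete $m$-ary subtree $U$ of depth $T$ gives one member of the family, in which every observation says that the state is in $U$.

Call a node at depth $k\ge1$ *open* if $F_{T-k+1}$ moves it to its parent. Call a node *connected* if all its nonempty prefixes are open. We have $z=\alpha_t(x_t)=n^{-T}$. So $b_t\equiv1$, and $W$ counts the connected leaves of $U$.

To tailor a decomposition, number the children of each node within $U$ from 1 to $m$, and give nodes outside $U$ the number 1. At each step draw a uniform number and move exactly the nodes with that number to their parents. Then $W\equiv1$.

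Now fix $D$. Label the non-root nodes of an abstract $m$-ary tree of depth $T$ with independent uniform symbols. Map each node to the string of labels on its path, and let $Y\le m^T$ count the leaves whose images are connected. As $n\to\infty$, the map is injective with probability tending to 1. In that case its image is a subtree $U$ and $Y=W$. It therefore suffices to bound $Y$ uniformly in $n$ and $D$.

(a) Take two leaves whose last common ancestor has depth $k$. Let $g$ be the probability that the image of the first is connected, given $F$ and the labels down to that ancestor. Then $\mathbb E\,g=m^{-T}$. Also, $g=0$ unless the ancestor's image is connected, which has probability $m^{-k}$. By conditional independence and Cauchy–Schwarz, both images are connected with probability $\mathbb E\,g^2\ge m^{k-2T}$.

There are $m^{2T-k}(1-1/m)$ such ordered pairs for each $k<T$, and $m^T$ for $k=T$. Hence $\mathbb E\,Y^2\ge1+T(1-1/m)$. Choose $m$ large and then $n$ large.

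(b) Take $m=2$. For a string $y$ of length $k$, hang a randomly labelled binary tree of depth $T-k$ below $y$. Let $u(y)$ be the probability, given $F$, that it has a leaf joined to $y$ by open nodes strictly below $y$. For $k<T$ we have $u(y)=2\bar u-\bar u^2$, where $\bar u$ averages $\mathbf 1[y'\text{ open}]\,u(y')$ over the children $y'$ of $y$.

Let $v_k$ be the mean of $u(y)$ over $F$ and over strings of length $k$. Whether $y'$ is open is independent of $u(y')$, because they involve different time steps. So $\bar u$ has mean $v_{k+1}/2$, and Jensen's inequality gives $v_k\le v_{k+1}-v_{k+1}^2/4$. Thus $1/v_k\ge1/v_{k+1}+1/4$. Since $v_T=1$, we get $\Pr(Y>0)=v_0\le4/(T+4)$. ■

In (b), one tailored particle gives $\delta=0$, while $\delta(D,N)\ge1-5N/(T+4)$. So the factor $T$ in Corollary 3.5 is also necessary.

**Wear** In the tree domain, a tailored decomposition brings $C_1$ down to the bottleneck. This is not always possible. The next domain has the same values $b_t$ up to a factor of 2, yet its optimal cost grows linearly.

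The proof uses the entropy $S(\sigma)=-\operatorname{Tr}\sigma\log_2\sigma$ of a density matrix, that is, a positive semidefinite matrix of trace 1. We write $\|\cdot\|_{\rm tr}$ and $\|\cdot\|_{\rm F}$ for the trace and Frobenius norms. We need the following case of (Winter 2016, Lemma 2), which sharpens (Alicki & Fannes 2004). Suppose that density matrices $\tau,\tau'$ on $\mathbb C^n\otimes\mathbb C^2$ have the same partial trace over $\mathbb C^2$, and that $\frac12\|\tau-\tau'\|_{\rm tr}\le\varepsilon\le1$. Then

$$|S(\tau)-S(\tau')|\le f(\varepsilon):=2\varepsilon+(1+\varepsilon)\log_2(1+\varepsilon)-\varepsilon\log_2\varepsilon.\tag{2}$$

**Theorem 4.2** *For every $T=3\ell$ with $\ell\ge1$ there is a problem with $\frac12\le b_t\le1$ on which every decomposition has $C_1(D)\ge1+T/15000$.*

PROOF The states are binary strings of length at most $\ell$ and an absorbing state $\bot$. The prior is uniform on strings of length $\ell$. The action *wear* keeps a string with probability $p=2^{-1/2}$ and otherwise leads to $\bot$. The action *merge* deletes the last bit. We execute (*wear, wear, merge*) $\ell$ times and always observe that the state is not $\bot$. Then $z=2^{-\ell}$ and $b_t\in\{1,p,\frac12\}$.

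We first express $C_1$ as a sum of increments. Let $n_t$ be the number of strings possible at time $t$, and let $\beta_t$ be the probability that a given one survives to the end. Note that $n_t\beta_t\le2$. Let $G_t(x,x')$ be the probability that both $x$ and $x'$ survive $F_{t+1},\dots,F_T$. Put $r_t=\mathbf 1^\top G_t\mathbf 1/(n_t\beta_t)^2$, so that $r_T=1$ and $r_0=C_1(D)$.

If step $t$ is a merge, then $r_{t-1}=r_t$. If it is a wear step, let $k(x)\in\{0,1\}$ indicate that $F_t$ keeps $x$, and let $v=k-p\mathbf 1$. Then $G_{t-1}(x,x')=G_t(x,x')\big(p^2+\mathbb E[v(x)v(x')]\big)$, so

$$r_{t-1}-r_t=\mathbb E[v^\top G_tv]\big/(pn_t\beta_t)^2.\tag{3}$$

Next we build a random entrywise square root of $G_t$. Choose unit vectors $e_0,e_1\in\mathbb R^2$ with $\langle e_0,e_1\rangle^2=1-1/(2p)$. Start from the $1\times1$ matrix $\sigma_T=(1)$ and work backwards:

- At a merge, $\sigma_{t-1}=\sigma_t\otimes\frac12\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$.
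- At a wear step, $\sigma_{t-1}(x,x')=\sigma_t(x,x')\langle e_{k(x)},e_{k(x')}\rangle$.

Each $\sigma_t$ is a density matrix that depends only on $F_{t+1},\dots,F_T$. We have

$$\mathbb E\langle e_{k(x)},e_{k(x')}\rangle^2=1-\frac{\Pr(k(x)\ne k(x'))}{2p}=\frac{\mathbb E[k(x)k(x')]}{p}.$$

By induction, $\mathbb E[\sigma_t(x,x')^2]=G_t(x,x')/(n_t^2\beta_t)$.

At a wear step let $\Delta_t=\sigma_t^{1/2}\operatorname{diag}(v)\,\sigma_t^{1/2}$. Then $\|\Delta_t\|_{\rm F}^2=\sum_{x,x'}v(x)v(x')\sigma_t(x,x')^2$. Since $v$ is independent of $\sigma_t$, Equation (3) gives

$$r_{t-1}-r_t=\frac{\mathbb E\|\Delta_t\|_{\rm F}^2}{p^2\beta_t}\ge\frac{\mathbb E\|\Delta_t\|_{\rm tr}^2}{p^2n_t\beta_t}\ge\mathbb E\|\Delta_t\|_{\rm tr}^2.\tag{4}$$

It remains to show that the matrices $\Delta_t$ cannot be small on average. At a wear step, $\sigma_{t-1}$ is the Gram matrix of the vectors $(\text{column }x\text{ of }\sigma_t^{1/2})\otimes e_{k(x)}$. It therefore has the same nonzero eigenvalues as the sum of their outer products,

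$$\tau=\sigma_t\otimes\omega+\Delta_t\otimes(e_1e_1^\top-e_0e_0^\top),\qquad\omega=p\,e_1e_1^\top+(1-p)\,e_0e_0^\top.$$

Both $\tau$ and $\sigma_t\otimes\omega$ have partial trace $\sigma_t$, and $\frac12\|\tau-\sigma_t\otimes\omega\|_{\rm tr}\le\|\Delta_t\|_{\rm tr}\le1$. Since $\operatorname{Tr}\omega^2=p$, the eigenvalues of $\omega$ are $(1\pm\sqrt{2p-1})/2$, which gives $S(\omega)>0.67$. By (2),

$$S(\sigma_{t-1})\ge S(\sigma_t)+0.67-f(\|\Delta_t\|_{\rm tr}).$$

Merges preserve the entropy, while $S(\sigma_T)=0$ and $S(\sigma_0)\le\ell$. So for every $F$, the average of $f(\|\Delta_t\|_{\rm tr})$ over the $2\ell$ wear steps is at least $0.17$. The function $f$ is concave and increasing, and $f(0.01)<0.17$. Hence the average of $\|\Delta_t\|_{\rm tr}$ is at least $0.01$, and the average of its square is at least $10^{-4}$. Summing (4) gives $r_0\ge1+2\ell/10^4$. ■

**Coins** Finally we add resampling, an extension proposed in (Hajishirzi & Amir 2007). At step $t$, each of $N$ particles is extended by an independent draw of $F_t$ and receives weight $P(o_t\mid F_{1:t},o_{0:t-1})$. Then $N$ particles are drawn independently in proportion to these weights. Let $Z_t$ be $P(o_0)$ times the product of the average weights up to time $t$, or zero if all weights vanish at some step.

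We use the standard unbiasedness property of this filter (Del Moral 2004). For any function $\psi$, the particles just after the last extension satisfy

$$\mathbb E\Big[Z_{T-1}\,\frac1N\sum_i\psi(F^{(i)})\Big]=P(o_{0:T-1})\,\mathbb E[\psi(F)\mid o_{0:T-1}].\tag{5}$$

In particular $\mathbb E\,Z_T=z$.

**Theorem 4.3** *For every $m\ge1$ there are a prior, $T=2m+1$ actions and a family of observation sequences with the following properties. Every member admits a decomposition with $\mathbb E(Z_T/z)^2=(1+1/N)^m$. For every fixed $D$ and $N$, some member has $\mathbb E(Z_T/z)^2\ge2^{m/2}/N$.*

PROOF The state has $m$ uniform bits $U$ that never change, and bits $V_1,\dots,V_{2m}$ that start at 0. Action $t\le2m$ sets $V_t$ to a fair coin, and the last action does nothing. Let $I$ be the first or second half of $\{1,\dots,2m\}$, and let $J$ be the other half. Each $V_t$ with $t\in I$ is observed at time $t$, and $V_J$ is observed at time $T$. The family consists of both choices of $I$ and all values $v$ of $V$. Every member has $z=4^{-m}$.

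The tailored decomposition samples one coin per step. For $t\in I$ it sets $V_t$ to that coin. For the $j$th element $t$ of $J$ it sets $V_t$ to the coin plus $U_j$ modulo 2. The last weight is then always $2^{-m}$. So $Z_T/z$ is distributed as a product of $m$ independent copies of $2\,\mathrm{Bin}(N,\frac12)/N$, each with second moment $1+1/N$.

Now fix $D$. Since $V$ is a function of $F$ and $U$,

$$H(V_I\mid V_J,F)+H(V_J\mid V_I,F)\le H(V\mid F)\le m.$$

Choose $I$ so that $H(V_J\mid V_I,F)\le m/2$. Let $Y=Z_T/z$ and $Y'=2^mZ_{T-1}$, which both have mean 1, and let $w_i$ be the last weights. Then $Y=\sum_iY'2^mw_i/N$, so

$$Y\log_2Y\ \ge\ \sum_i\frac{Y'2^mw_i}{N}\log_2\frac{Y'2^mw_i}{N}.$$

The run before the last weighting does not depend on $v_J$. As a function of $v_J$, the weight $w_i$ is the distribution of $V_J$ given $F^{(i)}$ and $v_I$. Take expectations and average over $v$, using (5) with $\psi$ equal to the entropy of this distribution. The average of $\mathbb E[Y\log_2Y]$ is then at least the average of

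$$\mathbb E[Y'\log_2Y']+m-\log_2N-H(V_J\mid V_I,F).$$

The first term is nonnegative, so some $v$ has $\mathbb E[Y\log_2Y]\ge m/2-\log_2N$. Since $\mathbb E\,Y=1$, Jensen's inequality gives $\log_2\mathbb E\,Y^2\ge\mathbb E[Y\log_2Y]$. ■

Thus $m$ tailored particles keep the relative second moment below 3. A fixed decomposition needs at least $2^{m/2}/3$ particles to do so on the whole family.

## 5 Conclusion and Future Work

We studied how the choice of deterministic actions affects the number of logical particles. Without resampling, the best choice is governed by a bottleneck that depends only on the filtering problem. A hashed decomposition has a weight second moment within a factor $T+1$ of the best, and no choice made before the observations has a better guarantee.

The main limitation is that a hashed particle can be expensive to evaluate. One direction is to find the best decomposition among those whose regressed formulae have bounded treewidth. Our lower bounds already apply to that class. Another is to decide whether a polynomial-time algorithm that sees the transition matrices and observations can approximate the optimal $C_1$ within a factor $o(T)$. Theorems 4.1 and 4.2 show that knowing the values $b_t$ up to a factor of 2 is not enough for this. With resampling, the choice must depend on the observations, and we do not know how to characterize the best one.
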